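\documentclass[12pt, hidelinks]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{claim}{Claim}
\newcommand{\smin}{\sigma_{\min}}
\newcommand{\smax}{\sigma_{\max}}
\newcommand{\amin}{\alpha_{\min}}
\newcommand{\pmax}{\pi_{\max}}

\title{When do rewards stop restaking cascades?\\
\large A short proof of a theorem of Chitra and Pai}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a restaking network, stake slashed in one attack can open the way for the next.
Chitra and Pai's main theorem states that, against an $\ell_p$ adversary, local rewards limit the loss from such a cascade to an $O(|S|^{-(1-1/p)})$ fraction of all stake beyond the initial shock, where $|S|$ is the number of services.
We give a short, self-contained proof.
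Like theirs, it assumes that operators join services when this is profitable and that there are at least as many operators as services.
The constant depends only on the largest profit from corrupting a service, the minimum stake and the smallest corruption threshold.
The proof shows that a service which can still be attacked after rebalancing must hold all of the surviving stake.
It needs no control of the overlap between services.
\end{abstract}

\section{Introduction}
Proof of Stake networks deter misbehavior with collateral: a node operator who helps to corrupt the network loses their stake.
Operators also have running costs, so a network must pay rewards to attract that collateral.
The size of the rewards therefore determines how expensive the network is to attack.

\paragraph{Restaking and Its Risks.}
Restaking~\cite{eigen} lets an operator pledge the same stake to many services.
This couples the services in two ways.
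A coalition can corrupt several of them while forfeiting its stake only once.
Moreover, the forfeited stake disappears from every other service that relied on it, which can make a further attack possible.
A small initial loss can thus grow into a cascade.

\paragraph{Prior Work.}
The Eigenlayer whitepaper~\cite[App.~B]{eigen} defined profitable attacks and gave a condition, checked operator by operator, that excludes them when profits are additive.
Durvasula and Roughgarden~\cite{DR} introduced the worst-case cascade loss $R_\psi(G)$ and gave both global and local guarantees under overcollateralization.

Chitra and Pai~\cite{CP} added rewards, operators who rebalance between attacks, and adversaries whose profit is an $\ell_p$ norm.
Their Theorem~1, which we reprove, gives local rewards with $R_\psi(G) \le \psi + C/|S|^{1-1/p}$.
Their argument has six steps.
It bounds the number of attacked services by inclusion--exclusion, which calls for upper and lower bounds on the stake shared by each pair of services.
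It then estimates how much stake moves in a rebalance, treats old and newly created attacks separately, and introduces operator-specific discounts to maintain the overlap bounds.
We know of no other proof.

Later work designs rewards for related models, including elastic restaking~\cite{BE} and the settlement of prediction markets by voters with participation costs~\cite{Liu}.
The idea closest to ours is older.
Budish~\cite{Budish} relates the rewards of a single blockchain to the cost of attacking it through a free-entry condition, and Gans and Gandal~\cite{GG} carry this reasoning over to Proof of Stake.

\subsection{Our results}
We prove Theorem~1 of~\cite{CP} by applying the free-entry argument to each service.
From~\cite{CP} we keep the model, the bound on the cost of one attack, and the aim of stopping the second attack.
None of their lemmas is used.

\paragraph{A Short Proof.}
If rewards may depend on $|S|$, as they do in~\cite{CP}, the whole argument is as follows.
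No attack earns more than some $P = O(|S|^{1/p})$, so no attack burns more than $P$ in stake.
A service with corruption threshold $\alpha_s$ can therefore be attacked only while it holds at most $P/\alpha_s$.
Let it pay enough that, at this level of stake, every operator profits from joining.
If it can still be attacked after rebalancing, then every operator has joined, and so at most $P/\alpha_s$ remains in the entire network.
The first attack and all later ones together thus burn $O(P)$, out of a total stake of $\Omega(|S|)$.

\paragraph{Local Rewards.}
One more inequality lets each service replace $P$ by the profit from corrupting itself and the services with which it shares an operator.
We prove the theorem in this form.
The resulting reward formula does not involve the number of services at all.

\paragraph{Assumptions.}
The statement in~\cite{CP} leaves its hypotheses to the proof.
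We retain three of them: there are at least as many operators as services, stakes and thresholds have positive lower bounds, and operators join services when this is profitable.
Appendix~\ref{app:assumptions} shows why assumptions of this kind are needed.
We drop the overlap bounds and the requirement that each service start with a large stake.

\section{Model}\label{sec:model}
We recall the parts of the model of~\cite{CP} that the theorem concerns.

\paragraph{Restaking Graphs.}
A restaking graph $G$ is a finite bipartite graph between services $S$ and node operators $V$.
We write $\partial s \subseteq V$ for the operators of service $s$.
Operator $v$ has stake $\sigma_v > 0$, and $\sigma_B = \sum_{v \in B} \sigma_v$ for $B \subseteq V$.
Service $s$ has a profit from corruption $\pi_s \ge 0$ and a threshold $\alpha_s \in (0,1]$.
Its \emph{neighborhood} is
\[
N(s) = \{s\} \cup \{s' \in S : \partial s' \cap \partial s \neq \emptyset\}.
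\]
We write $\smin$, $\smax$, $\amin$ and $\pmax > 0$ for the extreme values in the initial graph, and set $K = \pmax/\smin$.
As in~\cite{CP}, the minimum stake $\smin$ is a parameter of the protocol.

\paragraph{Attacks.}
Fix $p \in [1,\infty]$.
Corrupting the services $A \subseteq S$ earns
$f_p(\pi, A) = (\sum_{s\in A} \pi_s^p)^{1/p}$, read as a maximum when $p = \infty$.
This function of $A$ is monotone and, by the triangle inequality, subadditive.
It never exceeds
\[
P = \pmax |S|^{1/p}.
\]
An \emph{attack} is a pair $(A,B)$, with $\emptyset \ne A \subseteq S$ and $B \subseteq V$, that is profitable and feasible:
\begin{align}
\sigma_B &\le f_p(\pi, A), \label{eq:profit}\\
\alpha_s \sigma_{\partial s} &\le \sigma_{B \cap \partial s} \quad \text{for all } s \in A. \label{eq:feasible}
\end{align}

\paragraph{Incentives.}
Service $s$ divides a reward $r_s$ among its operators in proportion to their stake, and costs each of them $c_s \ge 0$ to run.
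The payoff of operator $v$ is the sum of $r_s \sigma_v/\sigma_{\partial s} - c_s$ over the services that $v$ runs.

\paragraph{Rebalancing.}
A shock first removes a set $D$ of operators with $\sigma_D \le \psi \sigma_V$, leaving a graph $G_0$.
Each round $t = 1, \ldots, T$ of a \emph{cascade} then has three stages:
\begin{enumerate}
\item The services announce their rewards $r_s(t)$.
\item An attack $(A_t,B_t)$ on $G_{t-1}$ takes place, and $A_t$ and $B_t$ are deleted.
\item The surviving operators $V_t$ revise which of the surviving services $S_t$ they run.
This gives a graph $G_t$, with operator sets $\partial s(t)$ and neighborhoods $N_t(s)$.
\end{enumerate}
We say that operators \emph{rebalance strategically} if, when stage~3 ends, none of them would gain by joining another service:
\begin{equation}\label{eq:entry}
r_s(t)\, \frac{\sigma_v}{\sigma_{\partial s(t)} + \sigma_v} \le c_s
\qquad \text{for all } s \in S_t,\ v \in V_t \setminus \partial s(t).
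\end{equation}
This is the test of profitability with impact~\cite[eq.~(7)]{CP}, which governs rebalancing in the proofs of that paper.
We place no other restriction on who joins or leaves.
Appendix~\ref{app:rebalancing} shows that~\eqref{eq:entry} is attained at a Nash equilibrium, and also treats operators who apply the test just once, simultaneously.

The \emph{cascade coefficient} is
\[
R_\psi(G) = \psi + \max \frac{\sigma_{B_1} + \cdots + \sigma_{B_T}}{\sigma_V},
\]
where the maximum ranges over all shocks, all cascades and all outcomes of rebalancing.

\section{Costly Attacks and Free Entry}\label{sec:main}
Fix any $\epsilon > 0$ and consider the two rewards
\begin{equation}\label{eq:rewards}
\hat r_s(t) = c_s\left(1 + \frac{f_p(\pi, N_t(s))}{\alpha_s \smin}\right) + \epsilon,
\qquad
\bar r_s = c_s\left(1 + \frac{K|S|^{1/p}}{\alpha_s}\right) + \epsilon.
\end{equation}
Since $f_p \le P$, we have $\bar r_s \ge \hat r_s(t)$.
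Both are local in the sense of~\cite{CP}: they depend on the edges of $G_t$ only through the services that share an operator with $s$.
The first is announced as a formula and evaluated on $G_t$.
The second is a number that can be fixed before the shock.

\begin{theorem}\label{thm:main}
Let $G$ be a restaking graph with profit $f_p$, with $|V| \ge |S|$ and $\smin, \amin > 0$, whose operators rebalance strategically.
Suppose that the services pay either of the local rewards~\eqref{eq:rewards}, or more generally any $r_s(t) \ge \hat r_s(t)$.
Then for every $\psi \in [0,1]$,
\[
R_\psi(G) \le \psi + \frac{C}{|S|^{1-1/p}}, \qquad C = K\left(1 + \frac{1}{\amin}\right).
\]
Moreover, if the shock leaves more than $(1+1/\amin)P$ in stake, then every cascade has at most one attack and destroys at most a fraction $K/|S|^{1-1/p}$ of $\sigma_V$.
\end{theorem}

\paragraph{Outline of Proof of Theorem~\ref{thm:main}.}
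Call a service $s$ \emph{exposed} in a graph if
\[
\alpha_s \sigma_{\partial s} \le f_p(\pi, N(s)).
\]
There are three steps.
\begin{enumerate}
\item Every attack includes an exposed service.
\item After rebalancing, an exposed service is run by every surviving operator.
\item A second attack is therefore possible only if little stake is left to lose.
\end{enumerate}

\subsection{Proofs of Steps 1 and 2}
The first step uses the standard fact that a maximal independent set is dominating.

\begin{claim}[Step 1]\label{claim:exposed}
If $(A,B)$ is an attack, then some $s \in A$ is exposed.
\end{claim}
\begin{proof}
Take a maximal $I \subseteq A$ such that the sets $\partial s$, $s \in I$, are pairwise disjoint.
By maximality, $I \ne \emptyset$ and $A \subseteq \bigcup_{s \in I} N(s)$.
Using~\eqref{eq:feasible}, disjointness, \eqref{eq:profit}, and finally monotonicity and subadditivity,
\[
\sum_{s \in I} \alpha_s \sigma_{\partial s}
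\le \sum_{s \in I} \sigma_{B \cap \partial s}
\le \sigma_B
\le f_p(\pi, A)
\le \sum_{s \in I} f_p(\pi, N(s)).
\]
Hence some term of the first sum is at most the corresponding term of the last.
\end{proof}

\begin{claim}[Step 2]\label{claim:entry}
If $t \ge 1$ and $s$ is exposed in $G_t$, then $\partial s(t) = V_t$.
\end{claim}
\begin{proof}
If some $v \in V_t$ were outside $\partial s(t)$, then~\eqref{eq:entry} and exposure would give
\[
r_s(t) \le c_s\left(1 + \frac{\sigma_{\partial s(t)}}{\sigma_v}\right)
\le c_s\left(1 + \frac{f_p(\pi, N_t(s))}{\alpha_s \smin}\right) < \hat r_s(t),
\]
contrary to the choice of rewards.
\end{proof}

\subsection{Proof of Step 3}
Consider a shock $D$ followed by a cascade of length $T \ge 1$.
By~\eqref{eq:profit}, $\sigma_{B_1} \le P$, and this bounds the loss if $T = 1$.

If $T \ge 2$, then $G_1$ admits an attack.
By Claim~\ref{claim:exposed} it has an exposed service $s$, and by Claim~\ref{claim:entry} we have $\sigma_{V_1} = \sigma_{\partial s(1)} \le P/\amin$.
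Therefore
\begin{equation}\label{eq:total}
\sum_{t=1}^T \sigma_{B_t} \le \sigma_{V \setminus D} = \sigma_{B_1} + \sigma_{V_1} \le \left(1 + \frac{1}{\amin}\right) P.
\end{equation}
In particular, $T \ge 2$ is impossible when $\sigma_{V \setminus D} > (1+1/\amin)P$.
Finally, $\sigma_V \ge \smin |S|$ gives $P/\sigma_V \le K/|S|^{1-1/p}$.
Dividing the loss by $\sigma_V$ proves both parts of Theorem~\ref{thm:main}. \qed

\paragraph{Comparison with the Original Statement.}
To stop a cascade after one attack, \cite[Claim~3]{CP} assumes that $\amin \smax \ge 2$ and that each service faces the first attack with stake at least $(1+\smin) K \smax |S|^{1/p}$.
This amount equals $(\smax/\smin + \smax)P \ge (1 + 2/\amin)P$, so the second part of Theorem~\ref{thm:main} applies.
Under those hypotheses we thus recover a single attack and the constant $K$, with no dependence on $\amin$.\footnote{The constant in~\cite[eq.~(8)]{CP} reads $K/\smin$ because the bound on $|B_1|$ is inserted there for $\sigma_{B_1}$. The two agree in units where $\smin = 1$.}

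\section{Reward Selection}\label{sec:rewards}
The locality clause of~\cite[Theorem~1]{CP} refers to an optimal choice of rewards, but the theorem and its proof specify no objective.
We have read the clause as a statement about rewards that achieve the bound.
Here we add that, for $1<p<\infty$, the order $r_s/c_s = O(|S|^{1/p})$ in~\eqref{eq:rewards} is optimal in the worst case over graphs and rebalancing outcomes.
The proof of Theorem~\ref{thm:main} does not depend on this section.

\begin{claim}\label{claim:lower}
Let $1 < p < \infty$ and let $m$ be an integer with $1 \le m \le |S|^{1/p}$.
Let $G$ have $|V| = |S|$ and $\sigma_v = \pi_s = c_s = 1$, with the same $m$ operators initially running every service.
If all rewards are at most $m$, then $R_\psi(G) \ge \psi + m^{1-p}/4$.
\end{claim}
\begin{proof}
Order the operators and take $D = \emptyset$.
After each attack, let every service be run by the first $m$ survivors, or by all of them if fewer remain.
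This satisfies~\eqref{eq:entry}, since an entrant would receive at most $m/(m+1) < 1$.
The $m$ active operators can attack any $q = \lceil m^p \rceil$ services, because they hold all of the stake there and $q^{1/p} \ge m$.
As $m \le q \le |S| = |V|$, this can be done $\lfloor |S|/q \rfloor$ times.
The fraction of stake lost is $m \lfloor |S|/q \rfloor/|S| \ge m/(2q) \ge m^{1-p}/4$.
\end{proof}

If $m = o(|S|^{1/p})$, this loss is not $O(|S|^{-(1-1/p)})$.
For rewards announced as numbers, the example also works with Nash equilibria: keep only the first $\lfloor r_s(t) \rfloor$ survivors on service $s$, and the same attacks remain valid.

The exponent in Theorem~\ref{thm:main} cannot be improved either.
For $m = \lfloor |S|^{1/p} \rfloor$, the first attack on this graph destroys a fraction $m/|S|$ of the stake before any reward can take effect.

\section{Conclusion and Future Directions}
The cascade bound of Chitra and Pai follows from free entry at each service, whatever the overlaps between services may be.
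Our proof uses only that the profit is monotone, subadditive and at most $P$.
With $f$ in place of $f_p$ in $\hat r_s(t)$, it therefore gives
$R_\psi(G) \le \psi + (1 + 1/\amin) f(\pi,S)/\sigma_V$
for every nonnegative monotone subadditive profit $f$, and in particular for every nonnegative monotone submodular one.

The model lets operators finish rebalancing before the next attack.
Bar-Zur and Eyal~\cite{BE} point out that congestion or censorship may prevent this.
It would be useful to know what rewards suffice when only a limited amount of stake can move in each round.

\appendix

\section{Rebalancing can be carried out in several ways}\label{app:rebalancing}

\paragraph{Sequential Entry.}
Let operators join services one at a time for as long as~\eqref{eq:entry} fails.
Each move adds an edge, so the process stops, and~\eqref{eq:entry} then holds.
Under $\hat r_s(t)$, an operator might also anticipate the effect of their entry on the reward.
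Entry can only enlarge $N_t(s)$ and so cannot lower the reward.
Such an operator therefore joins whenever~\eqref{eq:entry} fails as well.

\paragraph{Nash Equilibrium.}
For either reward in~\eqref{eq:rewards}, there is an outcome satisfying~\eqref{eq:entry} in which no operator gains from any change of services.
Suppose that $V_t \ne \emptyset$, and number the survivors so that $\sigma_1 \ge \cdots \ge \sigma_n$.
Let $r_s > c_s$ be the value of the reward when $N_t(s) = S_t$.
Let $k_s$ be the largest $k \le n$ with
\[
r_s \sigma_k \ge c_s(\sigma_1 + \cdots + \sigma_k),
\]
noting that $k = 1$ qualifies, and put $\partial s(t) = \{1, \ldots, k_s\}$.
Operator~1 runs every service, so indeed $N_t(s) = S_t$, and no deviation can raise a reward.
Each $i \le k_s$ has $\sigma_i \ge \sigma_{k_s}$ and thus covers the cost $c_s$.
Each $j > k_s$ would on joining receive
\[
\frac{r_s \sigma_j}{\sigma_{\partial s(t)} + \sigma_j} \le \frac{r_s \sigma_{k_s+1}}{\sigma_{\partial s(t)} + \sigma_{k_s+1}} < c_s.
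\]
Payoffs add across services, so this is a Nash equilibrium.

\paragraph{A Single Simultaneous Update.}
The update rule of~\cite{CP} can also be read as one simultaneous move, in which each operator tests profitability against the stake $x_s$ left on $s$ just after the attack.
The outcome need not satisfy~\eqref{eq:entry}, but the theorem holds with the local reward
\[
r_s(t) = c_s\left(1 + \frac{\sigma_{\partial s(t-1)}}{\smin}\right) + \epsilon.
\]
Indeed, $x_s \le \sigma_{\partial s(t-1)}$ gives $r_s(t)\sigma_v/(x_s + \sigma_v) > c_s$ for every survivor $v$.
All incumbents stay and all outsiders join.
The conclusion of Claim~\ref{claim:entry} then holds for every service, and Steps~1 and~3 are unchanged.

\section{Why the assumptions are needed}\label{app:assumptions}
In each example below, a cascade destroys all of the stake, with no shock and whatever the rewards.
For $p > 1$, this rules out a bound $C/|S|^{1-1/p}$ with $C$ independent of $|S|$.
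Unless stated otherwise, $\sigma_v = \pi_s = \alpha_s = 1$ and $|V| = |S|$.

\begin{enumerate}
\item \emph{Too little stake.}
Suppose that $|V| = 1$, or instead that every stake is $1/|S|$.
Then $\sigma_V = 1$, and $(\{s\}, V)$ is an attack for any service $s$.

\item \emph{Vanishing thresholds.}
Let $\alpha_s = 1/|S|$.
Any surviving service can be attacked by any one of its operators, or by any one survivor if it has none.
This can be repeated $|S|$ times.

\item \emph{Operators who ignore profits.}
The formal definition of rebalancing in~\cite{CP} asks only that the update rule be non-constant, although the proofs there use profitability.
The rule that returns an operator's current set of services is non-constant.
Under it, a perfect matching between services and operators is destroyed one pair at a time.
\end{enumerate}

\end{document}
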